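\documentclass{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill$\blacksquare$\vspace{2mm}}

\newcommand{\ma}{\mathcal A}
\newcommand{\ml}{\mathcal L}
\newcommand{\vt}{\vec\theta}
\newcommand{\vg}{\vec\gamma}
\newcommand{\E}{\mathbb E}
\newcommand{\PL}{\Pr\nolimits_{\text{PL}}}

\title{Identifying Mixtures of Plackett-Luce Models\\ by Deleting One Alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the identifiability theorems of Zhao, Piech and Xia for mixtures of $k$ Plackett-Luce models over $m$ alternatives. Their main theorem says that identifiability fails when $m\le 2k-1$, and that it holds when $k=2$ and $m\ge4$. We obtain the first half by counting parameters. For the second half we replace their case analysis with an induction that deletes one alternative and one component at each step. The induction works for all $k$ and all $m\ge 2k$, so it also proves their conjecture. The identity behind it gives their generic identifiability theorem as well, without Kruskal's theorem and in the range $k\le\lfloor\frac{m-1}{2}\rfloor!$, which contains theirs.
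\end{abstract}

\section{Introduction}

When voters, customers or annotators rank a common set of alternatives, they often fall into groups with different tastes. A standard description of such data gives each group its own {\em Plackett-Luce} model \citep{Luce59,Plackett75} and treats the population as a {\em mixture}. We write $k$-PL for the mixture with $k$ components. The fitted components can be read as groups only if the distribution of rankings determines them, that is, only if the mixture is {\em identifiable}.

\citet{Zhao16} showed that $k$-PL over $m$ alternatives is not identifiable for $m\le 2k-1$, and that $2$-PL is identifiable for $m\ge 4$. They conjectured that $2k$ alternatives suffice for every $k$. They also showed that almost every parameter is identifiable when $m\ge 6$ and $k\le\lfloor\frac{m-2}{2}\rfloor!$. Their argument for $k=2$ takes several pages of case analysis on $4\times4$ matrices, which raises two questions.

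\vspace{1mm}
\noindent{\bf Q1.} Is there a simple reason for the threshold $m=2k$?

\noindent{\bf Q2.} Does generic identifiability have an equally simple proof?

\subsection{Our Contributions}

Our answer to Q1 is a short proof of the following statement. It contains the main theorem of \citet{Zhao16} (their Theorems 1 and 2) and their conjecture.

\vspace{2mm}
\noindent{\bf Theorems~\ref{thm:nid} and~\ref{thm:id}.} {\em Let $m\ge2$ and $k\ge 1$. Then $k$-PL over $m$ alternatives is identifiable if and only if $m\ge 2k$.}
\vspace{2mm}

The negative half compares $2k-1$ parameters with $m-1$ observable probabilities. The positive half rests on one fact: in a Plackett-Luce model, whether an alternative is ranked first is independent of the order of the other alternatives. We can therefore use one alternative to cancel one component, and continue with Plackett-Luce models on the remaining alternatives. The same fact answers Q2.

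\vspace{2mm}
\noindent{\bf Theorem~\ref{thm:gid}.} {\em If $m\ge3$ and $1\le k\le\lfloor\frac{m-1}{2}\rfloor!$, then $k$-PL over $m$ alternatives is generically identifiable.}
\vspace{2mm}

This contains their Theorem 3 and improves it for odd $m$. Beyond elementary probability and linear algebra, we use only two textbook facts: the constant rank theorem of calculus, and that the zero set of a nonzero real polynomial has measure zero. Theorem~\ref{thm:id} uses neither. We do not revisit the method-of-moments algorithm of \citet{Zhao16} or its consistency, which concerns a particular set of twenty moments.

\subsection{Related Work and Discussions}

The closest work is \citet{Zhao16}. For non-identifiability, they exhibit a null vector of a matrix and verify it through four lemmas. We keep their one-parameter family of components but compute no probabilities. For $k=2$, they distinguish cases according to the affine relations among four parameter vectors, with five auxiliary claims and a separate rank computation in each case. Lemma~\ref{lem:sep} replaces all of this. For generic identifiability, they apply the theorem of \citet{Kruskal77} to two tensors, following \citet{Allman09}, and then match the components and scalings of the two decompositions. We read the parameters off the roots of a determinant. Two ingredients of that proof are theirs: the independence of rankings on disjoint sets, and the use of nearly deterministic components to show that a determinant is not identically zero.

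\citet{Zhao19} extend the explicit null vector and the result for $k=2$ to partial orders. \citet{Zhang22} prove generic identifiability for two components by algebraic geometry and computer algebra. \citet{Li26} adapt the non-identifiability theorem, and state an identifiability result for partial rankings under the extra assumption that certain scores are distinct. See \citet{Fang26} for a recent survey. We know of no earlier short proof of strict identifiability for $k=2$, and of no earlier proof of the conjecture for any $k\ge3$.

Several of our tools are classical. The link between identifiability and linear independence goes back to \citet{Teicher63} and \citet{Yakowitz68}. For the representation of the model by independent random variables, see \citet{Yellott77}. The independence in Lemma~\ref{lem:delete}(b) also underlies the independence of record indicators in the scheme of \citet{Nevzorov85}. Test functions that isolate one component were used for Mallows mixtures by \citet{Liu18}. Recovering latent class parameters as the roots of a determinantal equation is the method of \citet{Anderson54}.

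\section{Preliminaries}

The alternatives are $\ma=\{a_1,\ldots,a_m\}$, and $\ml(S)$ is the set of rankings of a subset $S\subseteq\ma$.

\begin{dfn}
(Plackett-Luce model). Let $\Theta_m$ be the set of vectors in $\mathbb R^m$ with positive entries summing to $1$. A parameter $\vt\in\Theta_m$ assigns to the ranking $V=[a_{i_1}\succ\cdots\succ a_{i_m}]$ the probability
\begin{equation}\label{eq:pl}
\PL(V|\vt)=\prod_{p=1}^{m}\frac{\theta_{i_p}}{\theta_{i_p}+\cdots+\theta_{i_m}}.
\end{equation}
Expectation under this distribution is written $\E_{\vt}$.
\end{dfn}

\citet{Zhao16} write $\theta_i\in[0,1]$ in their definition, but assume positivity in their proofs. The assumption is needed. An alternative with value $0$ in every component is always last, which reduces $2$-PL over four alternatives to the non-identifiable $2$-PL over three.

\begin{dfn}
($k$-PL). A parameter of $k$-PL consists of mixing coefficients $\alpha_1,\ldots,\alpha_k\ge0$ with sum $1$ and components $\vt^{(1)},\ldots,\vt^{(k)}\in\Theta_m$. Its distribution is $\sum_r\alpha_r\PL(\cdot|\vt^{(r)})$. Its {\em mixing measure} is the combination of point masses $\sum_r\alpha_r\delta_{\vt^{(r)}}$.
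\end{dfn}

\begin{dfn}
(Identifiability). A parameter of $k$-PL is {\em identifiable} if every parameter of $k$-PL with the same distribution has the same mixing measure. The model is {\em identifiable} if all its parameters are. It is {\em generically identifiable} if the exceptions have Lebesgue measure zero in the $(km-1)$-dimensional parameter space.
\end{dfn}

If the coefficients are positive and the components distinct, the mixing measure determines the parameter up to relabeling. \citet{Zhao16} define non-identifiability by two mixtures of at most $k$ components with the same distribution and no common component. This is equivalent: given two different mixing measures with the same distribution, normalize the positive and negative parts of their difference.

For nonempty $S\subseteq\ma$, let $V_S$ be the restriction of a ranking $V$ to $S$, and let $\vt_S$ be the restriction of $\vt$ to $S$, rescaled to have sum $1$. For $S=\ma\setminus\{a_i\}$ we write $V_{-i}$ and $\vt_{-i}$. Let $\tau_i(V)$ be $1$ if $V$ ranks $a_i$ first and $0$ otherwise.

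\section{Identifiability of Plackett-Luce Mixture Models}

We begin with the effect of deleting alternatives.

\begin{lem}\label{lem:delete}
Let $m\ge2$ and let $V$ have distribution $\PL(\cdot|\vt)$.
\begin{enumerate}
\item[(a)] $V_S$ has distribution $\PL(\cdot|\vt_S)$, and the restrictions of $V$ to disjoint sets are independent.
\item[(b)] For every index $i$, real number $t$ and function $h:\ml(\ma\setminus\{a_i\})\to\mathbb R$,
\begin{equation}\label{eq:key}
\E_{\vt}\big[(\tau_i(V)-t)\,h(V_{-i})\big]=(\theta_i-t)\,\E_{\vt_{-i}}[h].
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $X_1,\ldots,X_m$ be independent exponential variables with rates $\theta_1,\ldots,\theta_m$, and rank the alternatives by increasing $X_j$. Integrating over the gaps $y_p=X_{i_p}-X_{i_{p-1}}$, where $X_{i_0}=0$, gives
$$\Pr(X_{i_1}<\cdots<X_{i_m})=\prod_{p=1}^m\int_0^\infty\theta_{i_p}e^{-(\theta_{i_p}+\cdots+\theta_{i_m})y_p}\,dy_p,$$
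which is \eqref{eq:pl} and is unchanged by rescaling the rates. Both claims follow, because $V_S$ is the order of the variables $X_j$ with $a_j\in S$.

(b) Fix a ranking $U$ of $\ma\setminus\{a_i\}$. By \eqref{eq:pl}, the probability that $a_i$ is first and $V_{-i}=U$ is $\theta_i\PL(U|\vt_{-i})$. By (a), the probability that $V_{-i}=U$ is $\PL(U|\vt_{-i})$. Subtract $t$ times the second from the first, multiply by $h(U)$, and sum over $U$.
\end{proof}

\begin{thm}\label{thm:nid}
If $2\le m\le 2k-1$, then $k$-PL over $m$ alternatives is not identifiable.
\end{thm}
\begin{proof}
Consider mixtures with positive coefficients and components
$$\vt^{(r)}=\Big(x_r,\frac{1-x_r}{m-1},\ldots,\frac{1-x_r}{m-1}\Big),\qquad 0<x_1<\cdots<x_k<1.$$
The tuples $(\alpha_1,\ldots,\alpha_{k-1},x_1,\ldots,x_k)$ form an open set $\Omega\subseteq\mathbb R^{2k-1}$, and different tuples have different mixing measures. The distribution of such a mixture is invariant under permutations of $a_2,\ldots,a_m$. It is therefore determined by the probabilities that $a_1$ is in position $1,\ldots,m-1$. These define a smooth map $\Omega\to\mathbb R^{m-1}$.

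This map cannot be injective, since $m-1<2k-1$. Indeed, its Jacobian attains its maximal rank $\rho\le m-1$ on a nonempty open set. By the constant rank theorem, its nonempty level sets there are manifolds of dimension $2k-1-\rho\ge1$.
\end{proof}

\noindent{\bf Remark.} The explicit examples of \citet{Zhao16} can also be checked quickly. For $\vt(t)$ proportional to $(t,1,\ldots,1)$ and $D(t)=(t+1)\cdots(t+m-1)$, each $D(t)\PL(V|\vt(t))$ is a polynomial of degree at most $m-1\le 2k-2$. Interpolate it at $0<t_1<\cdots<t_{2k}$. The coefficient of $t^{2k-1}$ in Lagrange's formula gives $\sum_r w_r\PL(V|\vt(t_r))=0$, where the numbers $w_r=D(t_r)/\prod_{s\ne r}(t_r-t_s)$ alternate in sign. The odd and the even terms, normalized, are two mixtures with the same distribution.

\vspace{2mm}
For the converse, we show that one component can be separated from any $m-1$ others.

\begin{lem}\label{lem:sep}
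Let $\vt\in\Theta_m$, and let $\Gamma\subseteq\Theta_m\setminus\{\vt\}$ have at most $m-1$ elements. There is a function $h:\ml(\ma)\to\mathbb R$ with $\E_{\vt}[h]\ne0$ and $\E_{\vg}[h]=0$ for all $\vg\in\Gamma$.
\end{lem}
\begin{proof}
We use induction on $m$. If $\Gamma$ is empty, as it must be when $m=1$, take $h=1$. Otherwise we first find $\vg^*\in\Gamma$ and an index $i$ such that
\begin{equation}\label{eq:choice}
\gamma^*_i\ne\theta_i\qquad\text{and}\qquad\vg_{-i}\ne\vt_{-i}\ \text{ for all }\vg\in\Gamma\setminus\{\vg^*\}.
\end{equation}

Say that $\vg\in\Gamma$ {\em blocks} $j$ if $\vg_{-j}=\vt_{-j}$. Then there is a $\lambda$ with $\gamma_l=\lambda\theta_l$ for all $l\ne j$, and $\lambda\ne1$ because the two vectors are different and have the same sum. So $\vg-\vt$ has one strict sign at all $l\ne j$ and the opposite strict sign at $j$. Hence a blocker differs from $\vt$ in every coordinate, and for $m\ge3$ it blocks only one index.

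If $\Gamma$ has no blocker, take any $\vg^*\in\Gamma$ and any $i$ with $\gamma_i^*\ne\theta_i$. Otherwise let $\vg^*$ be a blocker. The other members of $\Gamma$ (there are none if $m=2$) block at most $m-2$ indices, and we take any $i$ that they do not block. Either way \eqref{eq:choice} holds.

The set $\{\vg_{-i}:\vg\in\Gamma\setminus\{\vg^*\}\}$ has at most $m-2$ elements and does not contain $\vt_{-i}$. By induction, some function $h'$ has expectation zero under each of its elements and nonzero expectation under $\vt_{-i}$. Put
$$h(V)=(\tau_i(V)-\gamma^*_i)\,h'(V_{-i}).$$
By \eqref{eq:key}, $\E_{\vg}[h]=(\gamma_i-\gamma_i^*)\,\E_{\vg_{-i}}[h']$ for every $\vg\in\Theta_m$. The first factor vanishes at $\vg^*$, the second vanishes on the rest of $\Gamma$, and neither vanishes at $\vt$.
\end{proof}

\begin{thm}\label{thm:id}
If $m\ge 2k$, then $k$-PL over $m$ alternatives is identifiable. In particular, $2$-PL is identifiable for all $m\ge4$.
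\end{thm}
\begin{proof}
Suppose two different mixing measures give the same distribution. Write their difference as $\sum_{\vg\in\Delta}c_{\vg}\,\delta_{\vg}$ with all $c_{\vg}\ne0$, so that $1\le|\Delta|\le 2k\le m$. Pick $\vt\in\Delta$ and apply Lemma~\ref{lem:sep} with $\Gamma=\Delta\setminus\{\vt\}$. Then
$$0=\sum_{\vg\in\Delta}c_{\vg}\,\E_{\vg}[h]=c_{\vt}\,\E_{\vt}[h]\ne0,$$
a contradiction.
\end{proof}

This completes the proof of the main theorem. For generic identifiability we use \eqref{eq:key} again, now with $t$ as a variable.

\begin{thm}\label{thm:gid}
If $m\ge3$ and $1\le k\le\lfloor\frac{m-1}{2}\rfloor!$, then $k$-PL over $m$ alternatives is generically identifiable.
\end{thm}
\begin{proof}
For each $i$, fix disjoint sets $A,B\subseteq\ma\setminus\{a_i\}$ of size $\lfloor\frac{m-1}2\rfloor$, distinct rankings $U_1,\ldots,U_k$ of $A$, and distinct rankings $W_1,\ldots,W_k$ of $B$. Given a parameter $(\vec\alpha,\vt^{(1)},\ldots,\vt^{(k)})$, define $k\times k$ matrices by
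\begin{gather*}
[\mathbf P_i]_{pr}=\PL(U_p|\vt^{(r)}_A),\qquad[\mathbf Q_i]_{qr}=\PL(W_q|\vt^{(r)}_B),\\
[\mathbf M_i(t)]_{pq}=\E\big[(\tau_i(V)-t)\,\mathbf 1\{V_A=U_p,\ V_B=W_q\}\big],
\end{gather*}
where $V$ is drawn from the mixture. The matrix $\mathbf M_i(t)$ depends only on the distribution of $V$. Lemma~\ref{lem:delete} gives $\mathbf M_i(t)=\mathbf P_i\operatorname{diag}\big(\alpha_r(\theta^{(r)}_i-t)\big)\mathbf Q_i^\top$, so
\begin{equation}\label{eq:det}
\det\mathbf M_i(t)=\det\mathbf P_i\,\det\mathbf Q_i\,\prod_{r=1}^k\alpha_r\big(\theta_i^{(r)}-t\big).
\end{equation}
Consider two conditions on the parameter.
\begin{enumerate}
\item[] {\bf Condition 1.} All $\alpha_r$ are positive, and all $\mathbf P_i$ and $\mathbf Q_i$ are invertible.
\item[] {\bf Condition 2.} $\theta_1^{(r_1)}+\cdots+\theta_m^{(r_m)}=1$ holds only when $r_1=\cdots=r_m$.
\end{enumerate}

\noindent{\bf The conditions imply identifiability.} Let $\vg$ be any component of a second parameter with the same distribution. By \eqref{eq:det} for the second parameter, $\det\mathbf M_i(\gamma_i)=0$ for each $i$. By \eqref{eq:det} for the first parameter and Condition 1, $\gamma_i=\theta_i^{(r_i)}$ for some $r_i$. The entries of $\vg$ sum to $1$, so by Condition 2, $\vg$ is one of the $\vt^{(r)}$. The second mixing measure therefore has the form $\sum_r\beta_r\delta_{\vt^{(r)}}$. Taking $i=1$, both $\mathbf P_1\vec\alpha$ and $\mathbf P_1\vec\beta$ list the probabilities of the events $V_A=U_p$. Hence $\vec\alpha=\vec\beta$.

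\vspace{1mm}
\noindent{\bf The conditions hold generically.} Each $\det\mathbf P_i$ is a rational function of the parameter. In component $r$, give weight $\epsilon^j$ to the alternative in position $j$ of $U_r$ and weight $1$ to those outside $A$, and normalize. As $\epsilon\to0$, $\mathbf P_i$ tends to the identity matrix. So $\det\mathbf P_i$ is not identically zero, and it vanishes only on a null set. The same holds for $\det\mathbf Q_i$ and for each $\alpha_r$, which settles Condition 1.

If $r_i\ne r_j$, then moving a little mass from $\theta^{(r_i)}_j$ to $\theta^{(r_i)}_i$ changes exactly one term of the sum in Condition 2. That sum is thus a nonconstant affine function on the parameter space. So Condition 2 fails only on finitely many hyperplanes.
\end{proof}

\section{Summary and Future Work}

The mixture of $k$ Plackett-Luce models over $m\ge2$ alternatives is identifiable exactly when $m\ge2k$. Necessity is a parameter count, and sufficiency follows by iterating the identity \eqref{eq:key}. Placing the same identity inside a determinant gives generic identifiability for $k\le\lfloor\frac{m-1}2\rfloor!$.

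Two questions are left open here. The first is the true threshold for generic identifiability, since comparing $km-1$ parameters with $m!-1$ probabilities leaves room for $k$ up to $(m-1)!$. The second is whether a quantitative form of Lemma~\ref{lem:sep} gives useful sample complexity bounds for learning $k$-PL when $m\ge 2k$.

\end{document}
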